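\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rmq}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1 -}}

\title{Existence of forward Nash equilibria with prescribed consumption utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

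\begin{document}
\maketitle

\begin{abstract}
We study the $n$-player investment-consumption game with relative performance concerns and asset specialization under forward preferences. Each agent's utility from consumption is prescribed: it is a power utility with a log-normal weight, for instance an exponential discount factor. The utility from wealth is left free, and its volatility may load on every source of noise. For constant coefficients and risk aversions larger than $1/n$, we prove that a forward Nash equilibrium exists if and only if finitely many explicit inequalities hold. When all risk aversions are also below one, these inequalities say that each discount rate exceeds the agent's minmax growth rate. When they hold, any bounded portfolio profile is played in some equilibrium with small initial consumption rates, up to a given date and with probability close to one. For identical competitive agents with exponential discounting, idiosyncratic risk and a non-zero risk premium, we deduce the exact existence threshold of the classical infinite-horizon game. It lies strictly below the threshold for equilibria in constant strategies. In this symmetric game, separable forward equilibria between the two thresholds require wealth utilities that load on the competitors' noises.
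\end{abstract}

\section*{Introduction}

We consider $n$ agents who each invest in their own stock, consume, and compare their wealth and consumption with those of their competitors. Their preferences are forward criteria. We ask whether the agents can fix their utility from consumption in advance, for instance as a discounted power utility, and rely on the volatility of their wealth utility to keep the game in equilibrium at all dates.

Forward utilities are due to Musiela and Zariphopoulou, see \cite{MZ}. They replace a terminal condition by a martingale optimality requirement, and they leave the volatility of the utility as an input. Consumption was incorporated in \cite{BT}, \cite{EHM}, \cite{Ka}, \cite{CL}, and recursive aggregators more recently in \cite{BMZar}.

Portfolio games with relative concerns were studied under expected utility in \cite{ET}, \cite{FdR}, and under asset specialization in \cite{LZ}. Lacker and Soret \cite{LS} added consumption and found the finite-horizon equilibrium with constant portfolios. Fu \cite{Fu} proved its uniqueness among bounded strategies in the mean-field game. On an infinite horizon, Choi and Jeon \cite{CJ} construct equilibria of a model with adjustment costs, under positivity conditions of Merton type. Locally riskless forward games appear in \cite{AGZ} and, with consumption, in \cite{dRP}.

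The closest work is that of Broux-Quemerais, Matoussi and Zhou \cite{BMZ}. They consider utilities from wealth and consumption of constant relative risk aversion (CRRA) type,
\[
U^i(t,x)=Z^i_t\,u^{(\alpha_i)}(x),\qquad V^i(t,x)=\phi^i_t\,u^{(\alpha_i)}(x),\qquad u^{(\alpha)}(x)=\frac{x^{1-\alpha}}{1-\alpha},
\]
with It\^o processes $Z^i$ and $\phi^i$. Time consistency fixes the drift of $Z^i$, and this drift can push $Z^i$ to zero in finite time. In \cite[Section 1.3]{BMZ} the authors point out that this is hard to rule out. They avoid it by adding to the drift of $\phi^i$ a feedback term in the equilibrium consumption rate, with a weight $\lambda\ge1$. The utility from consumption then depends on the outcome of the game. A prescribed utility corresponds to $\lambda=0$ and is not covered.

We treat this case, for constant coefficients and risk aversions $\alpha_i>1/n$, which may lie on both sides of $1$. Deterministic volatility is of no help: it yields an equilibrium only when the stationary consumption rates of Merton type are all positive (Proposition \ref{prop:det}). State-dependent volatility changes the answer. If $U^i$ may load on all the Brownian motions, Theorem \ref{thm:main} gives a necessary and sufficient condition for existence. It is necessary for arbitrary wealth utilities, and sufficient within the CRRA class with bounded volatility. When all $\alpha_i<1$ it reads
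\[
\rho_k>\min_{(\pi_j)_{j\ne k}}\ \max_{\pi_k}\ \Gamma_k(\pi),\qquad k=1,\dots,n,
\]
where $\rho_k$ is the discount rate of agent $k$, and $\Gamma_k(\pi)$ is the undiscounted growth rate of her expected utility of relative wealth under constant portfolios. As in the folk theorems of repeated games, only the minmax level matters. The theorem also bears on the inverse preference problem raised in \cite{BMZ}. With $V^i$ prescribed and initial consumption rates small, any bounded target portfolio can still be matched up to a given date, with probability close to one.

The same condition is necessary in the classical game in which agents maximize expected utility of relative consumption over an infinite horizon. Under the symmetry and non-degeneracy conditions of Assumption \ref{ass:sym} it is also sufficient, and it is strictly weaker than the existence of an equilibrium in constant strategies (Theorem \ref{thm:classical}). Finally, in \cite{BMZ} the factor $Z^i$ loads only on the common noise and on the noise of agent $i$. For this smaller class we obtain a criterion which is exact when all agents are competitive and have $\alpha_i>1$. In the symmetric game it gives back the threshold for constant strategies.

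The construction borrows from the theory of repeated games. We attach a score to each direction, as in Fudenberg and Levine \cite{FL}. We then keep a state variable inside a smooth set by making its noise tangent to the boundary, as in \cite{FLM} and, in continuous time, \cite{Sa}, \cite{BF}. Khorrami and Mendo \cite{KM} use self-fulfilling volatility in a similar spirit in macro-finance. Unlike those of repeated games, our equilibria are open-loop, so they involve no punishment of deviations.

Section \ref{sec:1} reduces equilibria of CRRA type to a controlled diffusion. The existence criterion is proved in Section \ref{sec:2} and applied to the infinite-horizon game in Section \ref{sec:3}. Section \ref{sec:4} treats the smaller volatility class and gives examples.

\medskip
\noindent\textbf{Notations:}\\
Throughout, $n\ge2$, $W=(B,W^1,\dots,W^n)$ is a standard Brownian motion, and the filtration is its augmented natural one. The canonical basis of $\R^{n+1}$ is $e_0,\dots,e_n$, that of $\R^n$ is $\one_1,\dots,\one_n$, and $\one=\sum_k\one_k$. We write $[y_i]$ for the vector or matrix whose $i$-th row is $y_i$. Exponentials, logarithms and inequalities of vectors are understood entrywise. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The stochastic exponential is $\mathcal E$, and $\mathbb S=\{p\in\R^n:p\ge0,\ p\cdot\one=1\}$.

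\section{Forward relative performance criteria with prescribed consumption utility}\label{sec:1}

We first describe the game. We then show that its equilibria of CRRA type are the global solutions of an $n$-dimensional equation, controlled through its volatility.

\subsection{Asset specialization and equilibrium}

\paragraph{Agent's wealth -} Agent $i$ trades a bond with zero interest rate and one stock, with drift $\mu_i\in\R$ and volatility vector $\Sigma_i=\sigma_ie_0+\nu_ie_i\neq0$, where $\sigma_i,\nu_i\ge0$. A strategy $(\pi^i,c^i)$ is admissible if it is progressively measurable, takes values in $\R\times(0,\infty)$, and satisfies $\E\int_0^t(|\pi^i_s|^2+c^i_s)\,ds<\infty$ for all $t$. The wealth and the consumption flow are given by
\[
\frac{dX^i_t}{X^i_t}=\pi^i_t(\mu_i\,dt+\Sigma_i\cdot dW_t)-c^i_t\,dt,\qquad X^i_0=x_i>0,\qquad C^i_t=c^i_tX^i_t .
\]
A combination with positive coefficients of two pairs $(X^i,C^i)$ again comes from an admissible strategy, which is a pointwise convex combination of the two original ones.

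\paragraph{Agent's preferences -} With a competition weight $\theta_i\in[0,1]$, relative wealth and relative consumption are
\[
\widehat X^i=X^i\prod_{j\ne i}(X^j)^{-\theta_i/(n-1)},\qquad \widehat C^i=C^i\prod_{j\ne i}(C^j)^{-\theta_i/(n-1)} .
\]
The following assumption is in force throughout the paper.

\begin{ass}\label{ass:main}
For each $i$, $V^i(t,x)=\phi^i_t\,u^{(\alpha_i)}(x)$, where $\alpha_i>1/n$, $\alpha_i\ne1$, and $\phi^i_t=e^{-\rho_it}\mathcal E(\delta^\phi_i\cdot W)_t$ for constants $\rho_i\in\R$ and $\delta^\phi_i\in\R^{n+1}$.
\end{ass}

\begin{defi}\label{def:fne}
A \emph{forward Nash equilibrium} consists of admissible strategies $(\pi^i,c^i)_{i\le n}$ and random fields $U^i(t,x)$, increasing and concave in $x>0$, with $U^i(0,\cdot)$ deterministic, such that the following holds for each $i$. When the competitors' processes are held fixed,
\[
Q^i_t=U^i(t,\widehat X^i_t)+\int_0^tV^i(s,\widehat C^i_s)\,ds
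\]
is a local supermartingale for every admissible strategy and every initial wealth of agent $i$. It is a local martingale for the strategy $(\pi^i,c^i)$ started from $x_i$.

The equilibrium is \emph{of CRRA type} if $U^i(t,x)=Z^i_tu^{(\alpha_i)}(x)$ for positive It\^o processes $Z^i$. We then denote by $\delta^Z_i(t)\in\R^{n+1}$ the volatility of $\log Z^i$.
\end{defi}

\begin{rmq}
If $\alpha_i>1$, the integral in $Q^i$ may diverge to $-\infty$. Deviations for which this happens with positive probability are disregarded. The supermartingale property from every initial wealth is what the consistency equation of \cite{BMZ} provides. Unlike \cite{BMZ}, we do not require $\delta^Z_i\in\operatorname{span}(e_0,e_i)$. The wealth utility may thus respond to all the noises that drive $\widehat X^i$. We return to this point in Section \ref{sec:spec}.
\end{rmq}

\paragraph{Interaction matrix -} Put $\beta_i=\theta_i(1-\alpha_i)/(n-1)$. Let $A$ be the $n\times n$ matrix with $A_{ii}=\alpha_i$ and $A_{ij}=\beta_i$ for $j\ne i$. Assumption \ref{ass:main} gives, for all $j$ and $k$,
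\begin{equation}\label{eq:ab}
\beta_j<\frac1n<\alpha_k,\qquad \alpha_k+(n-1)\beta_k=(1-\theta_k)\alpha_k+\theta_k>0 .
\end{equation}
The derivative of $V^i(t,\widehat C^i_t)$ with respect to $C^i_t$ is
\begin{equation}\label{eq:Y}
Y^i_t=\phi^i_t\exp\big(-(A\log C_t)_i\big),\qquad\text{and}\qquad V^i(t,\widehat C^i_t)=\frac{Y^i_tC^i_t}{1-\alpha_i}.
\end{equation}

\begin{lem}\label{lem:alg}
All principal submatrices of $A$ are invertible, and so is $M=(A_{kj}\,\Sigma_k\cdot\Sigma_j)_{k,j}$. If $r\ne0$ and $p=A^\top r$, then $p_kr_k\ne0$ for some $k$.
\end{lem}

\begin{proof}
Each of these matrices has diagonal entries $\alpha_ks_k$ and off-diagonal entries $\beta_kt_kt_j$, where $(s_k,t_k)$ is $(1,1)$ or $(|\Sigma_k|^2,\sigma_k)$. Let $d_k=\alpha_ks_k-\beta_kt_k^2$, which is positive by \eqref{eq:ab}. The determinant equals $(1+\sum_k\beta_kt_k^2/d_k)\prod_kd_k$. Every term of the sum exceeds $-1/n$, because $d_k+n\beta_kt_k^2=\alpha_ks_k+(n-1)\beta_kt_k^2>0$. The determinant is therefore positive. The last claim follows by restricting $A$ to the support of $r$.
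\end{proof}

\subsection{Equilibria of CRRA type}

Consider pairs $(\pi,\vartheta)\in\R^n\times(\R^{n+1})^n$ with $\vartheta_k\cdot\Sigma_k=\mu_k$ for all $k$, so that $\vartheta_k$ is a market price of risk for agent $k$. To such a pair we attach
\begin{align}
g&=[\pi_i\Sigma_i]-A^{-1}[\vartheta_k+\delta^\phi_k]\ \in\R^{n\times(n+1)},\label{eq:g}\\
f&=\big[\pi_i\mu_i-\tfrac12\pi_i^2|\Sigma_i|^2\big]+A^{-1}\big[\rho_k+\tfrac12|\delta^\phi_k|^2-\tfrac12|\vartheta_k|^2\big]\ \in\R^n.\label{eq:f}
\end{align}
The map $(\pi,\vartheta)\mapsto g$ is an affine bijection. Indeed, given $g$, equation \eqref{eq:g} expresses $\vartheta$ in terms of $\pi$, and the constraints $\vartheta_k\cdot\Sigma_k=\mu_k$ become a linear system for $\pi$ with matrix $M$. We may therefore write $\pi(g)$, $\vartheta(g)$ and $f(g)$. The function $f$ is quadratic, and we set $m=f(0)$.

The next result is the form taken here by a familiar principle: marginal utility along the optimum is a state price density, see \cite{BT}, \cite{EHM}.

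\begin{prop}\label{prop:sde}
Admissible strategies $(\pi^i,c^i)_{i\le n}$ and positive It\^o processes $(Z^i)_{i\le n}$ form a forward Nash equilibrium of CRRA type if and only if $\xi=A^{-1}[\log(Z^i/\phi^i)]$ solves
\begin{equation}\label{eq:sde}
d\xi_t=\big(f(g_t)-e^{-\xi_t}\big)\,dt+g_t\,dW_t
\end{equation}
for some process $g$, with $c=e^{-\xi}$ and $\pi=\pi(g)$, $dt\otimes d\PP$-a.e. In that case $[\delta^Z_i]=[\delta^\phi_i]+Ag$ and, choosing $c$ continuous,
\begin{equation}\label{eq:defl}
Y^i=Y^i_0\,\mathcal E\Big(-\int_0^\cdot\vartheta_i(g_t)\cdot dW_t\Big).
\end{equation}
\end{prop}

\begin{proof}
Put $\overline Y^i=Z^i\exp(-(A\log X)_i)$. Write $d\overline Y^i/\overline Y^i=y_i\,dt-\vartheta_i\cdot dW$ and $\Delta_i=\mu_i-\vartheta_i\cdot\Sigma_i$. Fix $i$ and drop this index. A deviation $(\pi',c')$, with wealth $X'$ and any initial wealth, has wealth utility $\overline YX(X'/X)^{1-\alpha}/(1-\alpha)$. By It\^o's formula and \eqref{eq:Y}, the drift of its criterion is $\overline YX(X'/X)^{1-\alpha}$ times
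\[
\frac{y+\pi\Delta-c}{1-\alpha}+(\pi'-\pi)\Delta-\frac\alpha2(\pi'-\pi)^2|\Sigma|^2-(c'-c)+\frac{Y}{\overline Y}\,\frac{c}{1-\alpha}\Big(\frac{c'}{c}\Big)^{1-\alpha}.
\]
This expression is concave in $(\pi',c')$. It vanishes at $(\pi,c)$ and is non-positive everywhere exactly when
\[
\Delta=0,\qquad Y=\overline Y,\qquad y=0 .
\]
These conditions, for all agents, are therefore sufficient for an equilibrium. They are also necessary $dt\otimes d\PP$-a.e., as the deviations $(\pi+q,c)$ and $(\pi,e^qc)$ with $q$ rational show.

The equalities $Y^i=\overline Y^i$ mean that $c=e^{-\xi}$. Moreover $A\xi=A\log X+\log\overline Y-\log\phi$. Comparing volatilities and drifts in this identity with \eqref{eq:g} and \eqref{eq:f}, we see that the conditions $\Delta_i=y_i=0$ are then equivalent to \eqref{eq:sde} with $\pi=\pi(g)$. They also give $\vartheta=\vartheta(g)$, hence \eqref{eq:defl}.
\end{proof}

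The term $-e^{-\xi}$ can send $\xi$ to $-\infty$ in finite time. The problem is to choose $g$ so that this almost surely never happens. A deterministic choice does no better than $g=0$, which gives logistic consumption rates of the kind found in \cite{LS}, \cite{dRP}.

\begin{prop}\label{prop:det}
An equilibrium of CRRA type with deterministic volatilities $\delta^Z_i$ exists if and only if $m>0$. Any such equilibrium has $\delta^Z_i=\delta^\phi_i$ a.e.
\end{prop}

\begin{proof}
Let $g_i$ be the $i$-th row of $g$, and let $\ell_t=\int_0^tf_i(g_s)\,ds+\int_0^tg_i(s)\cdot dW_s$. Equation \eqref{eq:sde} is solved by
\[
e^{\xi^i_t}=e^{\ell_t}\Big(e^{\xi^i_0}-\int_0^te^{-\ell_s}\,ds\Big).
\]
If the solution is global, Jensen's inequality shows that $\int_0^T\ell_s\,ds$ is bounded below by a constant, for each $T$. When $g$ is deterministic, this variable is Gaussian with variance $\int_0^T(T-s)^2|g_i(s)|^2ds$. Hence $g=0$ a.e.\ and $\ell_t=m_it$. The solution is then global if and only if $0<c^i_0\le m_i$ for all $i$, and the strategies are bounded in that case.
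\end{proof}

\section{The $n$-agent existence problem}\label{sec:2}

\subsection{The existence criterion}

For $\Lambda\in\R^{n+1}$, define
\[
h_i(\Lambda)=\frac{(\mu_i+\Lambda\cdot\Sigma_i)^2}{2|\Sigma_i|^2},\qquad
G_k(\Lambda)=\rho_k+\frac12|\Lambda-\delta^\phi_k|^2-(1-\alpha_k)h_k(\Lambda)+\beta_k\sum_{j\ne k}h_j(\Lambda).
\]
The number $h_i(\Lambda)$ is the maximal growth rate of the wealth of agent $i$ when $W$ is given the drift $\Lambda$. Define also
\[
\K=\{r\in\R^n:\ r\ge0,\ A^\top r\ge0\},\qquad \G(r)=\inf_{\Lambda\in\R^{n+1}}r\cdot G(\Lambda)\quad\text{for }r\in\K .
\]

\begin{thm}\label{thm:main}
Under Assumption \ref{ass:main}, the following statements are equivalent.
\begin{enumerate}[(i)]
\item There exists a forward Nash equilibrium.
\item $\G(r)>0$ for every $r\in\K\setminus\{0\}$.
\item Let $\pi^\circ$ be any bounded progressively measurable process in $\R^n$, and let $T,\varepsilon>0$. There is $\bar c>0$ such that every $c_0\in(0,\bar c]^n$ is the vector of initial consumption rates of an equilibrium of CRRA type with the following properties: $\pi$, $c$ and $\delta^Z$ are bounded, each $Q^i$ is a true martingale at equilibrium, and
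\begin{equation}\label{eq:target}
\PP\big(\pi_t=\pi^\circ_t\text{ for all }t\le T\big)\ge1-\varepsilon .
\end{equation}
\end{enumerate}
\end{thm}

The function $\G$ is concave and positively homogeneous. It is therefore enough to check (ii) on the finitely many extreme rays of the polyhedral cone $\K$. Each check is the minimization of a quadratic function, and it gives a linear inequality on the discount rates. The next three subsections contain the proof.

\subsection{The score of a direction}

From now on, $p$ and $r$ always denote non-zero vectors related by $p=A^\top r$. The \emph{score} of $p$ is
\[
v(p)=\sup\{p\cdot f(g):\ g^\top p=0\}.
\]
Leaving consumption aside, it is the largest drift that $p\cdot\xi$ can have while its volatility vanishes. Let
\[
\pi^\Lambda_i=\frac{\mu_i+\Lambda\cdot\Sigma_i}{|\Sigma_i|^2},\qquad \vartheta^\Lambda_i=\pi^\Lambda_i\Sigma_i-\Lambda .
\]
Then $\vartheta^\Lambda_i\cdot\Sigma_i=\mu_i$, and we denote by $g^\Lambda$ the matrix attached to this pair. For every pair $(\pi,\vartheta)$, every $r$ and every $\Lambda$,
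\begin{align}
g^\top p&=\sum_ip_i\pi_i\Sigma_i-\sum_kr_k(\vartheta_k+\delta^\phi_k),\label{eq:gp}\\
p\cdot f(g)+\Lambda\cdot g^\top p&=r\cdot G(\Lambda)-\frac12\sum_ip_i|\Sigma_i|^2(\pi_i-\pi^\Lambda_i)^2-\frac12\sum_kr_k|\vartheta_k-\vartheta^\Lambda_k|^2 .\label{eq:key}
\end{align}
To obtain \eqref{eq:key}, note that
\begin{equation}\label{eq:rG}
r\cdot G(\Lambda)=\sum_kr_k\big(\rho_k+\tfrac12|\Lambda-\delta^\phi_k|^2-h_k(\Lambda)\big)+\sum_ip_ih_i(\Lambda).
\end{equation}
Then complete the squares, using that $\vartheta_k+\Lambda=(\vartheta_k-\vartheta^\Lambda_k)+\pi^\Lambda_k\Sigma_k$ is an orthogonal decomposition.

\begin{lem}\label{lem:score}
\begin{enumerate}[(a)]
\item If $r\in\K$, then $r\cdot G$ has a positive definite Hessian. Its minimizer $\Lambda$ satisfies $(g^\Lambda)^\top p=0$ and $v(p)=p\cdot f(g^\Lambda)=\G(r)$.
\item If $r$ has at least two negative entries, or has one negative entry and $r\cdot\one>0$, then $v(p)=+\infty$. This applies whenever $p\ge0$ and $r\notin\K$.
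\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $P_i$ be the orthogonal projection on $\R\Sigma_i$. By \eqref{eq:rG}, the Hessian of $r\cdot G$ is $\sum_kr_k(I-P_k)+\sum_ip_iP_i$. It is positive definite, since Lemma \ref{lem:alg} gives an index $k$ with $p_k>0$ and $r_k>0$. As $\nabla h_i(\Lambda)=\pi^\Lambda_i\Sigma_i$, the gradient of $r\cdot G$ at $\Lambda$ is $(g^\Lambda)^\top p$, which thus vanishes at the minimizer. The claim now follows from \eqref{eq:key}.

(b) We first find $z\in\R^n$ with $\sum r_kz_k=0$ and $\sum r_kz_k^2<0$. If $r_j<0$ and $r_k<0$ with $j\neq k$, take $z_j=1/r_j$, $z_k=-1/r_k$, and the other entries zero. If only $r_k$ is negative and $s=\sum_{j\ne k}r_j>|r_k|$, take $z_k=1/|r_k|$ and $z_j=1/s$ for $j\ne k$.

Let $e^\perp\in\R^{n+1}$ be a unit vector orthogonal to $\Sigma_1,\dots,\Sigma_n$. The pair $(\pi(0),(\vartheta_k(0)+tz_ke^\perp)_k)$ corresponds to $g=-tA^{-1}z\,(e^\perp)^\top$. It satisfies $g^\top p=0$ and, as $t\to\infty$,
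\[
p\cdot f(g)=p\cdot m+O(t)-\frac{t^2}2\sum_kr_kz_k^2\longrightarrow+\infty .
\]
Finally, suppose that $p\ge0$ and that $r_k$ is the only negative entry of $r$. From $p_k\ge0$ and \eqref{eq:ab} we get $\alpha_k|r_k|\le\sum_{j\ne k}\beta_jr_j\le\frac1n\sum_{j\ne k}r_j$. Since $\alpha_k>1/n$, this gives $r\cdot\one>0$.
\end{proof}

\subsection{Necessity}

The next result involves only the marginal utilities of consumption \eqref{eq:Y}. It will serve both for forward and for classical equilibria.

\begin{prop}\label{prop:nec}
Consider admissible strategies $(\pi^i,c^i)_{i\le n}$. Suppose that there is $K<\infty$ such that
\begin{equation}\label{eq:price}
\E\int_0^\infty Y^i_tC'_t\,dt\le K
\end{equation}
for every $i$ and every consumption flow $C'$ of an admissible strategy of agent $i$ with unit initial wealth. Then condition (ii) of Theorem \ref{thm:main} holds.
\end{prop}

\begin{proof}
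Fix $r\in\K\setminus\{0\}$, scaled so that $p\in\mathbb S$, and let $\Lambda$ minimize $r\cdot G$. Let $N^i$ be the wealth generated from one unit by the constant portfolio $\pi^\Lambda_i$, without consumption. Put
\[
H^i=\mathcal E(-\vartheta^\Lambda_i\cdot W),\qquad D=\mathcal E(\Lambda\cdot W),\qquad L=1+r\cdot\one .
\]
It\^o's formula gives $H^iN^i=D$ for every $i$.

\step{Two bounds} The process $H^iX^i+\int_0^\cdot H^i_tC^i_t\,dt$ is a positive local martingale. Hence
\begin{equation}\label{eq:budget}
\int_0^\infty\E[H^i_tC^i_t]\,dt\le x_i .
\end{equation}
Let $q$ be a positive continuous probability density on $[0,\infty)$. The strategy $(\pi^\Lambda_k,\ q(t)/\int_t^\infty q)$ is admissible, and its consumption flow is $q(t)N^k_t$. By \eqref{eq:price}, $\int_0^\infty q(t)\,\E[Y^k_tN^k_t]\,dt\le K$. Since $q$ is arbitrary,
\begin{equation}\label{eq:YN}
\E[Y^k_tN^k_t]\le K\quad\text{for a.e. }t .
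\end{equation}

\step{A product that does not depend on the strategies} By \eqref{eq:Y}, $p\cdot\log C+r\cdot\log Y=r\cdot\log\phi$. Using \eqref{eq:g}, \eqref{eq:f} and then Lemma \ref{lem:score}(a), we obtain
\begin{align*}
\prod_i(H^i_tC^i_t)^{p_i}\prod_k(Y^k_tN^k_t)^{r_k}&=D_t^L\prod_i(N^i_t)^{-p_i}\prod_k(\phi^k_t/H^k_t)^{r_k}\\
&=D_t^L\exp\big(-t\,p\cdot f(g^\Lambda)-W_t\cdot(g^\Lambda)^\top p\big)=D_t^L\,e^{-\G(r)t}.
\end{align*}
Raise this identity to the power $1/L$, take expectations and apply H\"older's inequality. Together with \eqref{eq:YN} and the inequality between geometric and arithmetic means, this gives for a.e.\ $t$
\[
e^{-\G(r)t}\le K^{L-1}\prod_i\E[H^i_tC^i_t]^{p_i}\le K^{L-1}\sum_ip_i\,\E[H^i_tC^i_t].
\]
The right-hand side is integrable on $[0,\infty)$ by \eqref{eq:budget}. Therefore $\G(r)>0$.
\end{proof}

\subsection{Construction of the utility volatility}

In the next statement, $\Lc$ is either $\R^{n\times(n+1)}$ or its subspace $\Lc_B=\{\gamma e_0^\top:\gamma\in\R^n\}$ of matrices that load on $B$ only. The second case is needed in Section \ref{sec:spec}.

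\begin{prop}\label{prop:constr}
Let $\Pc$ be a compact subset of $\{p\in\R^n:0<|p|\le1\}$. Suppose that for every $p\in\Pc$ there is $g\in\Lc$ with $g^\top p=0$ and $p\cdot f(g)>0$. Then there is $\kappa\in(0,1]$ with the following property.

Let $\psi:\R^n\to\R$ be $1$-Lipschitz and smooth on $\{|\psi|<3\}$, and assume that
\[
\nabla\psi\in\Pc\ \text{ and }\ \|\nabla^2\psi\|\le\kappa\ \text{ on }\{|\psi|<3\},\qquad |e^{-\xi}|\le\kappa\ \text{ for }\xi\in\{\psi>-3\}.
\]
Let $g^\circ$ be a bounded progressively measurable process in $\Lc$, and let $\psi(\xi_0)>1$. Then \eqref{eq:sde} has a global solution started from $\xi_0$, with a bounded control $g$ in $\Lc$, such that $\psi(\xi_t)\ge0$ for all $t$. Moreover, for every $T$,
\begin{equation}\label{eq:prob}
\PP\big(g_t=g^\circ_t\text{ for all }t\le T\big)\ge1-\frac{K_T}{\psi(\xi_0)-1},
\end{equation}
where $K_T$ depends only on $T$, $f$ and the bound on $g^\circ$.
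\end{prop}

\begin{proof}
\textbf{Tangential controls -} For $p\ne0$, let $\Pi_pg=g-pp^\top g/|p|^2$. This map preserves $\Lc$, does not increase the norm, and satisfies $(\Pi_pg)^\top p=0$. By assumption, the open sets $\{p\neq0:p\cdot f(\Pi_pg)>a\}$, with $g\in\Lc$ and $a>0$, cover $\Pc$. Take a finite subcover and a Lebesgue number for it. We obtain $g^1,\dots,g^J\in\Lc$ and $a,d>0$ such that each $p_0\in\Pc$ has an index $l$ with
\begin{equation}\label{eq:chart}
p\cdot f(\Pi_pg^l)\ge a\qquad\text{for all }p\in\Pc\text{ such that }|p-p_0|<d .
\end{equation}
Let $l(p_0)$ be the smallest such index, which is a Borel function of $p_0$. Put $\bar g=\max_l|g^l|$, and choose $\kappa\in(0,1]$ with $\kappa<d$ and $\kappa(1+\bar g^2/2)\le a$.

\step{Switching rule} Set $\tau_0=0$. Suppose that $\xi$ is constructed up to a stopping time $\tau_j$, with $\psi(\xi_{\tau_j})\ge0$ on $\{\tau_j<\infty\}$. On this event, we continue it until
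\[
\tau_{j+1}=\inf\{t\ge\tau_j:\ |\xi_t-\xi_{\tau_j}|=1\}
\]
in one of two ways.

If $\psi(\xi_{\tau_j})\ge1$, we use $g_t=g^\circ_t$. Then $\psi(\xi_t)\ge0$ up to $\tau_{j+1}$, because $\psi$ is $1$-Lipschitz.

If $0\le\psi(\xi_{\tau_j})<1$, the closed unit ball around $\xi_{\tau_j}$ lies in $\{|\psi|<3\}$. We use $g_t=\Pi_{p_t}g^l$, where $p_t=\nabla\psi(\xi_t)$ and $l=l(p_{\tau_j})$. Up to $\tau_{j+1}$ we have $|p_t-p_{\tau_j}|\le\kappa<d$, so \eqref{eq:chart} applies. Since $g_t^\top p_t=0$, the process $\psi(\xi_t)$ has no martingale part, and
\[
\frac{d\psi(\xi_t)}{dt}=p_t\cdot f(g_t)-p_t\cdot e^{-\xi_t}+\tfrac12\operatorname{Tr}\big(g_t^\top\nabla^2\psi(\xi_t)g_t\big)\ge a-\kappa-\tfrac12\kappa\bar g^2\ge0 .
\]
Again $\psi(\xi_t)\ge0$ up to $\tau_{j+1}$.

In both cases the coefficients of \eqref{eq:sde} are bounded and Lipschitz in $\xi$ on the ball. The equation therefore has a strong solution up to $\tau_{j+1}$.

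\step{Global existence} The drift and the volatility of $\xi$ are bounded uniformly in $j$. On the event $\{\sup_j\tau_j<\infty\}$, the sequence $\xi_{\tau_j}$ thus converges almost surely. Its increments have length one, so this event is null.

\step{Agreement with the target} Let $\tau=\inf\{t:\psi(\xi_t)<1\}$. Before $\tau$ we have $g=g^\circ$ and $|e^{-\xi}|\le1$. Hence $\E|\xi_{\tau\wedge T}-\xi_0|\le K_T$ for a constant of the stated kind. On $\{\tau\le T\}$ we have $|\xi_\tau-\xi_0|\ge\psi(\xi_0)-1$, and Markov's inequality gives \eqref{eq:prob}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (iii) implies (i).

\step{From (i) to (ii)} Fix $i$. Let $(X',C')$ come from an admissible strategy of agent $i$ with unit initial wealth. For $\eta>0$, let $Q^{i,\eta}$ be her criterion along $(X^i+\eta X',\,C^i+\eta C')$. Since $U^i$ and $V^i$ are increasing, $Q^{i,\eta}-Q^i$ is a non-negative local supermartingale, hence a supermartingale. By concavity of $U^i(0,\cdot)$, its initial value is at most $K\eta$, for a constant $K$ that does not depend on $\eta$ or $C'$. Therefore
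\[
\E\int_0^\infty\frac{V^i(t,\widehat C^i_t+\eta\widehat C'_t)-V^i(t,\widehat C^i_t)}{\eta}\,dt\le K .
\]
Letting $\eta\to0$, Fatou's lemma gives \eqref{eq:price}. Proposition \ref{prop:nec} then yields (ii).

\step{From (ii) to (iii)} By (ii) and Lemma \ref{lem:score}, $v(p)>0$ for every $p\in\mathbb S$. We apply Proposition \ref{prop:constr} with $\Pc=\mathbb S$ and
\begin{equation}\label{eq:softmin}
\psi(\xi)=-\frac1\kappa\log\sum_ie^{-\kappa\xi_i}-b,\qquad b=3+\log\frac{\sqrt n}{\kappa}.
\end{equation}
Its gradient $p$ lies in $\mathbb S$, and its Hessian $-\kappa(\operatorname{diag}(p)-pp^\top)$ has norm at most $\kappa$. Also
\[
\min_i\xi_i-\kappa^{-1}\log n\ \le\ \psi(\xi)+b\ \le\ \min_i\xi_i .
\]
The upper bound gives $|e^{-\xi}|\le\kappa$ on $\{\psi>-3\}$, so $\psi$ meets all the requirements.

Let $g^\circ_t$ be attached to the pair $(\pi^\circ_t,(\mu_k\Sigma_k/|\Sigma_k|^2)_k)$, and let $\xi_0=-\log c_0$. By the lower bound, $\psi(\xi_0)>1+K_T/\varepsilon$ as soon as $\bar c$ is small enough. The resulting strategies $\pi=\pi(g)$ and $c=e^{-\xi}$ are bounded, hence admissible. By Proposition \ref{prop:sde}, they form an equilibrium with $Z^i=\phi^i\exp((A\xi)_i)$, and $\delta^Z$ is bounded. Inequality \eqref{eq:target} follows from \eqref{eq:prob}. Finally, \eqref{eq:defl} gives
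\begin{equation}\label{eq:YX}
Y^i_tX^i_t=Y^i_0x_i\,e^{-\int_0^tc^i_sds}\,\mathcal E\Big(\int_0^\cdot\big(\pi^i_s\Sigma_i-\vartheta_i(g_s)\big)\cdot dW_s\Big)_t .
\end{equation}
It follows that $(1-\alpha_i)\,dQ^i=Y^iX^i(\pi^i\Sigma_i-\vartheta_i(g))\cdot dW$. The integrand is square integrable on $\Omega\times[0,t]$ for every $t$, so $Q^i$ is a true martingale.
\end{proof}

\subsection{The minmax form of the criterion}

For constant portfolios $\pi\in\R^n$ and no consumption, define $\Gamma_k(\pi)$ by
\[
\E\big[e^{\rho_kt}\phi^k_t\,(\widehat X^k_t/\widehat X^k_0)^{1-\alpha_k}\big]=e^{\Gamma_k(\pi)t}.
\]

\begin{cor}\label{cor:minmax}
If $1/n<\alpha_i<1$ for all $i$, a forward Nash equilibrium exists if and only if
\[
\rho_k>\min_{(\pi_j)_{j\ne k}}\max_{\pi_k}\Gamma_k(\pi)\qquad\text{for every }k .
\]
If $\alpha_i>1$ for all $i$, it exists if and only if $\G$ is positive at each of the $n$ rows of $A^{-1}$.
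\end{cor}

\begin{proof}
In the second case, $A$ is strictly diagonally dominant, with positive diagonal and non-positive off-diagonal entries. The Neumann series gives $A^{-1}\ge0$, so $\K$ is generated by the rows of $A^{-1}$.

In the first case $A\ge0$ and $\K=\R^n_+$. It suffices to show that the minmax equals $\rho_k-\G(\one_k)$. Let $\ell_j(\pi_j,\Lambda)=\pi_j(\mu_j+\Lambda\cdot\Sigma_j)-\frac12\pi_j^2|\Sigma_j|^2$, whose maximum in $\pi_j$ is $h_j(\Lambda)$. The formula for Gaussian exponential moments gives
\[
\Gamma_k(\pi)=\max_\Lambda\Big\{(1-\alpha_k)\ell_k(\pi_k,\Lambda)-\beta_k\sum_{j\ne k}\ell_j(\pi_j,\Lambda)-\tfrac12|\Lambda-\delta^\phi_k|^2\Big\}.
\]
Maximizing over $\pi_k$ replaces $\ell_k$ by $h_k$. The bracket is then a strictly concave quadratic function of $\Lambda$, and it dominates $\rho_k-G_k(\Lambda)$. Hence $\max_{\pi_k}\Gamma_k\ge\rho_k-\G(\one_k)$.

Now let $\Lambda^*$ minimize $G_k$, and take $\pi_j=\pi_j^{\Lambda^*}$ for $j\ne k$. The bracket has the same value and the same gradient as $\rho_k-G_k$ at $\Lambda^*$. It is therefore maximal there, and equality holds.
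\end{proof}

\section{The infinite-horizon game}\label{sec:3}

We now drop the wealth utility and let agent $i$ maximize
\[
J^i=\E\int_0^\infty V^i(t,\widehat C^i_t)\,dt .
\]
A \emph{classical equilibrium} is a family of admissible strategies for which every $J^i$ is finite and no agent can increase $J^i$ while her competitors' processes are held fixed. This is the infinite-horizon analogue of the open-loop notion of \cite{LS}. We settle its existence in the symmetric game.

\begin{ass}\label{ass:sym}
All agents have the same parameters $(\alpha,\theta,\rho,\mu,\nu,\sigma)$, with $\theta>0$, $\nu>0$ and $\mu\ne0$. Moreover $\delta^\phi_i=0$ for all $i$.
\end{ass}

Write $\beta=\theta(1-\alpha)/(n-1)$ and $\hat\alpha=\alpha+(n-1)\beta$. Let
\begin{equation}\label{eq:rhoc}
\pi^0=\frac{\mu}{\alpha\nu^2+\hat\alpha\sigma^2},\qquad
\rho_c=\frac{(\pi^0)^2}{2}\Big(\hat\alpha(1-\hat\alpha)(\nu^2+\sigma^2)+n(n-1)\beta^2\nu^2\Big).
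\end{equation}
Put $w_2=\beta$ if $\alpha<1$, and $w_2=\beta/(\alpha-\beta)$ if $\alpha>1$. With $w_1=\hat\alpha-1-(n-1)w_2$, let
\begin{equation}\label{eq:rhostar}
s=\frac{w_1}{\sigma^2+(1+w_1)\nu^2}+\frac{(n-1)w_2}{\sigma^2+(1+w_2)\nu^2},\qquad \rho_*=-\frac{\mu^2s}{2(1+\sigma^2s)} .
\end{equation}

\begin{thm}\label{thm:classical}
Under Assumption \ref{ass:main}, the existence of a classical equilibrium implies condition (ii) of Theorem \ref{thm:main}. Suppose in addition that Assumption \ref{ass:sym} holds. Then $\rho_*<\rho_c$, and:
\begin{enumerate}[(a)]
\item A classical equilibrium in constant strategies exists if and only if $\rho>\rho_c$.
\item A classical equilibrium exists if and only if $\rho>\rho_*$. The same is true of forward Nash equilibria.
\item Let $\rho_*<\rho\le\rho_c$. For every bounded progressively measurable $\pi^\circ$ and all $T,\varepsilon>0$, there is a classical equilibrium satisfying \eqref{eq:target}, in which $\pi$ and $\log c$ are bounded.
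\end{enumerate}
\end{thm}

The equilibria of Theorem \ref{thm:main} keep consumption rates bounded above, but these rates may decay to zero. To obtain classical equilibria we confine $\xi$ to a ball, and this requires a positive score in every direction of $\R^n$.

\begin{proof}
\textbf{Necessity -} Consider a classical equilibrium. Let $C'$ be another consumption flow of agent $i$ from the initial wealth $x_i$. The flow $(1-\eta)C^i+\eta C'$ cannot improve $J^i$. For $\eta\le1/2$, the corresponding difference quotient of $V^i$ is at least $-2^{\alpha_i}Y^iC^i$, which is integrable by \eqref{eq:Y}. Fatou's lemma gives
\begin{equation}\label{eq:foc}
\E\int_0^\infty Y^i_tC'_t\,dt\le\E\int_0^\infty Y^i_tC^i_t\,dt<\infty .
\end{equation}
Proposition \ref{prop:nec} then yields (ii).

\step{Verification} Conversely, \eqref{eq:foc} for all $i$ and $C'$ implies the classical equilibrium property, by concavity of $V^i$. Take an equilibrium of CRRA type in which $g$ and $\xi$ are bounded. By \eqref{eq:defl}, the left-hand side of \eqref{eq:foc} is at most $Y^i_0x_i$. By \eqref{eq:YX}, the process $Y^iX^i+\int_0^\cdot Y^i_tC^i_t\,dt$ is a martingale and $\E[Y^i_tX^i_t]\to0$. The middle term of \eqref{eq:foc} thus equals $Y^i_0x_i$. Such an equilibrium is therefore classical.

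\step{Constant strategies} From now on Assumption \ref{ass:sym} holds. The pair attached to $g=0$ is
\[
\pi_i=\pi^0,\qquad \vartheta_k(0)=\pi^0\Big(\alpha\Sigma_k+\beta\sum_{j\ne k}\Sigma_j\Big),
\]
and \eqref{eq:f} gives $m=\hat\alpha^{-1}(\rho-\rho_c)\one$. If $\rho>\rho_c$, then $g=0$ and $c=m$ give a classical equilibrium.

Conversely, consider a classical equilibrium in constant strategies. Then $dY^i/Y^i=y_i\,dt-\vartheta_i\cdot dW$ with constant coefficients, and we set $\Delta_i=\mu_i-\vartheta_i\cdot\Sigma_i$. For a constant deviation $(\pi',c')$, the left-hand side of \eqref{eq:foc} is $Y^i_0x_ic'/(c'-y_i-\pi'\Delta_i)$ if the denominator is positive, and $+\infty$ otherwise. This quantity is finite and maximal at $(\pi^i,c^i)$, which forces $\Delta_i=y_i=0$. As in the proof of Proposition \ref{prop:sde}, the constant $\xi=-\log c$ then solves \eqref{eq:sde}. Hence $g=0$ and $m=c>0$. This proves (a).

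\step{The value of the threshold} If $r\cdot\one=1$, then $p_j=(\alpha-\beta)r_j+\beta$ and
\[
r\cdot G(\Lambda)=\rho+\tfrac12|\Lambda|^2+\sum_i(p_i-r_i)h_i(\Lambda).
\]
Put $r_*=\max(-\beta,0)/(\alpha-\beta)$, which is less than $1/n$ because $\hat\alpha>0$. The section $\K\cap\{r\cdot\one=1\}$ is the simplex on which all $r_j\ge r_*$. At each of its vertices, $p-r$ is a permutation of $(w_1,w_2,\dots,w_2)$.

At such a vertex, minimizing over the last $n$ coordinates of $\Lambda$ leaves $\rho+\frac12\Lambda_0^2+\frac s2(\mu+\sigma\Lambda_0)^2$, where $\Lambda_0=\Lambda\cdot e_0$. The minimum of this expression is $\rho-\rho_*$. All denominators in \eqref{eq:rhostar} are positive, since the Hessian is positive definite. Condition (ii) is therefore equivalent to $\rho>\rho_*$.

\step{Zero volatility is never optimal} We claim that
\begin{equation}\label{eq:strict}
v(p)>p\cdot m\qquad\text{for every }p\ne0 .
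\end{equation}
Otherwise $g=0$ maximizes $p\cdot f$ on $\{g^\top p=0\}$. It is then a critical point of the left-hand side of \eqref{eq:key}, for some multiplier $\Lambda$. Thus $\pi^\Lambda_i=\pi^0$ whenever $p_i\ne0$, and $\vartheta^\Lambda_i=\vartheta_i(0)$ whenever $r_i\ne0$. With $\Lambda^{(i)}=\pi^0\Sigma_i-\vartheta_i(0)$, we have
\[
\Lambda-\Lambda^{(i)}=(\pi^\Lambda_i-\pi^0)\Sigma_i-\big(\vartheta^\Lambda_i-\vartheta_i(0)\big).
\]
This vector is orthogonal to $\Sigma_i$ if $p_i\ne0$, and parallel to $\Sigma_i$ if $r_i\ne0$. Choose $k$ with $p_kr_k\ne0$, by Lemma \ref{lem:alg}. Then $\Lambda=\Lambda^{(k)}$. For $j\ne k$, the vector
\[
\Lambda^{(k)}-\Lambda^{(j)}=\pi^0(1-\alpha)\Big(1+\frac{\theta}{n-1}\Big)\nu\,(e_k-e_j)
\]
is neither orthogonal nor parallel to $\Sigma_j$. Hence $p_j=r_j=0$ for all $j\ne k$. But then $p_j=\beta r_k\ne0$, a contradiction. This proves \eqref{eq:strict}.

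At $\rho=\rho_c$ we have $m=0$, so \eqref{eq:strict} and Lemma \ref{lem:score}(a) show that (ii) holds. Therefore $\rho_*<\rho_c$.

\step{All scores are positive} Let $\rho_*<\rho\le\rho_c$. We show that $v(p)>0$ for every $p\ne0$.

If $r\cdot\one\le0$, then $p\cdot m=(\rho-\rho_c)\,r\cdot\one\ge0$, and \eqref{eq:strict} applies. Otherwise, scale $r$ so that $r\cdot\one=1$. If $r$ has a negative entry, or if $r\in\K$, we conclude by Lemma \ref{lem:score}.

It remains to treat $r\ge0$ with $r\notin\K$. This occurs only for $\alpha>1$, and then $w_2=-r_*$ and $\alpha-\beta-1>0$. Put $\tilde w_i=p_i^+-r_i$ and
\[
F(\Lambda)=\rho+\tfrac12|\Lambda|^2+\sum_i\tilde w_ih_i(\Lambda).
\]
The Hessian of $F$ is $\sum_kr_k(I-P_k)+\sum_ip_i^+P_i$. It is positive definite, because the largest entry $r_k$ is at least $1/n>r_*$, so that $p_k>0$. Let $\Lambda$ minimize $F$. Consider the pair with $\vartheta=\vartheta^\Lambda$, with $\pi_i=\pi^\Lambda_i$ if $p_i>0$, and with $\pi_i=0$ otherwise. By \eqref{eq:gp} it has $g^\top p=\nabla F(\Lambda)=0$, and by \eqref{eq:key} it has $p\cdot f(g)=F(\Lambda)$.

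We now bound $F(\Lambda)$ from below. If $r_i\ge r_*$, then $\tilde w_i=(\alpha-\beta-1)r_i+\beta\ge w_2$. If $r_i<r_*$, then $\tilde w_i=-r_i>w_2$. Moreover $\tilde w\cdot\one\ge\hat\alpha-1\ge nw_2$. We can therefore find $w'$ with $w_2\one\le w'\le\tilde w$ and $w'\cdot\one=\hat\alpha-1$. The vector $r'=(w'-\beta\one)/(\alpha-\beta-1)$ satisfies $r'\cdot\one=1$ and $r'\ge r_*\one$. So $r'\in\K$ and $A^\top r'-r'=w'$. Since $h_i\ge0$,
\[
v(p)\ge F(\Lambda)\ge r'\cdot G(\Lambda)\ge\G(r')>0 .
\]

\step{Bounded equilibria} For $\rho_*<\rho\le\rho_c$, we may now apply Proposition \ref{prop:constr} with $\Pc$ the unit sphere. With $b$ as in \eqref{eq:softmin} and $R\ge3+1/\kappa$, take
\[
\xi_0=(R+b)\one,\qquad \psi(\xi)=R-|\xi-\xi_0| .
\]
On $\{|\psi|<3\}$ the gradient of $\psi$ is a unit vector and $\|\nabla^2\psi\|\le1/(R-3)\le\kappa$. On $\{\psi>-3\}$ we have $\xi_i>b-3$ for all $i$, hence $|e^{-\xi}|\le\kappa$.

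Choose $g^\circ$ as in the proof of Theorem \ref{thm:main}, and choose $R>1+K_T/\varepsilon$. The solution stays in the ball of radius $R$ around $\xi_0$, has a bounded control, and satisfies \eqref{eq:target}. By Proposition \ref{prop:sde} and the verification step, it defines a classical equilibrium. This proves (c). Statement (b) follows from (a), (c), the necessity of (ii) and Theorem \ref{thm:main}.
\end{proof}

\section{Discussion of the equilibrium}\label{sec:4}

\subsection{The role of the competitors' noises}\label{sec:spec}

We now impose the volatility structure of \cite{BMZ}. In this subsection we assume that $\delta^\phi_i\in\operatorname{span}(e_0,e_i)$ for all $i$. An equilibrium of CRRA type is called \emph{specialized} if $\delta^Z_i(t)\in\operatorname{span}(e_0,e_i)$ for all $i$ and $t$. The relevant score is
\[
v_B(p)=\sup\{p\cdot f(\gamma e_0^\top):\ \gamma\in\R^n,\ \gamma\cdot p=0\}.
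\]

\begin{prop}\label{prop:spec}
If $v_B>0$ on $\mathbb S$, a specialized equilibrium exists. Conversely, if one exists, then $v_B(p)>0$ for every $p\in\mathbb S$ such that $r>0$. In particular, when $\alpha_i>1$ and $\theta_i>0$ for all $i$, a specialized equilibrium exists if and only if $v_B>0$ on $\mathbb S$.
\end{prop}

\begin{proof}
\textbf{Sufficiency -} Apply Proposition \ref{prop:constr} with $\Lc=\Lc_B$, $\Pc=\mathbb S$, $g^\circ=0$ and the function \eqref{eq:softmin}. The resulting equilibrium is specialized, since $[\delta^Z_i]=[\delta^\phi_i]+Ag$.

\step{Necessity} The control of a specialized equilibrium lies in the space $\Lc'$ of matrices $g$ such that the $k$-th row of $Ag$ belongs to $\operatorname{span}(e_0,e_k)$ for every $k$. Fix $p\in\mathbb S$ with $r>0$. Since $g^\top p=(Ag)^\top r$, any $g\in\Lc'$ with $g^\top p=0$ belongs to $\Lc_B$. Thus $v_B(p)$ is the supremum of $p\cdot f$ on $\{g\in\Lc':g^\top p=0\}$.

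By \eqref{eq:key} with $\Lambda=0$, the quadratic function $p\cdot f$ is concave and bounded above. The supremum is therefore attained, at some pair $(\pi^*,\vartheta^*)$ with a Lagrange multiplier $\Lambda$. With $L=1+r\cdot\one$, we get for all $g\in\Lc'$
\begin{align*}
p\cdot f(g)+\Lambda\cdot g^\top p&=v_B(p)-\frac12\sum_ip_i|\Sigma_i|^2(\pi_i-\pi^*_i)^2-\frac12\sum_kr_k|\vartheta_k-\vartheta^*_k|^2\\
&\le v_B(p)-\frac{|g^\top p|^2}{2L}.
\end{align*}
The last step uses \eqref{eq:gp} and the Cauchy-Schwarz inequality.

Suppose that $v_B(p)\le0$. Let $\Psi=\exp(p\cdot\xi/L)$ and $D=\mathcal E(\Lambda\cdot W)$. By convexity, $p\cdot e^{-\xi}\ge e^{-p\cdot\xi}$. Together with \eqref{eq:sde} and the inequality above, It\^o's formula shows that
\[
D_t\Psi_t+\frac1L\int_0^tD_s\Psi_s^{1-L}\,ds
\]
is a positive local supermartingale. In particular $\E[D_t\Psi_t]\le\Psi_0$, and Jensen's inequality gives $\E[D_t\Psi_t^{1-L}]\ge\Psi_0^{1-L}$. Hence $t\,\Psi_0^{1-L}\le L\Psi_0$ for all $t$, which is impossible.

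Finally, if $\alpha_i>1$ and $\theta_i>0$ for all $i$, the Neumann series shows that all entries of $A^{-1}$ are positive. Then $r>0$ for every $p\in\mathbb S$.
\end{proof}

\begin{cor}\label{cor:spec}
\begin{enumerate}[(a)]
\item Under Assumption \ref{ass:sym}, a specialized equilibrium exists if and only if $\rho>\rho_c$.
\item If $\sigma_i=0$ for all $i$ and $Am>0$, a specialized equilibrium exists.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Sufficiency follows from Proposition \ref{prop:det}. For necessity take $p=\one/n$, so that $r=\one/(n\hat\alpha)>0$. The function $\gamma\mapsto p\cdot f(\gamma e_0^\top)$ is concave and invariant under permutations. Its maximum on $\{\gamma\cdot\one=0\}$ is therefore attained at $0$. Thus $v_B(p)=(\rho-\rho_c)/\hat\alpha$, and Proposition \ref{prop:spec} applies.

(b) Let $p\in\mathbb S$. If $r\ge0$, then $v_B(p)\ge p\cdot m=r\cdot Am>0$. Otherwise the proof of Lemma \ref{lem:score}(b), with $e^\perp=e_0$, gives $v_B(p)=+\infty$.
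\end{proof}

Under Assumption \ref{ass:sym} with $\rho_*<\rho\le\rho_c$, every equilibrium of CRRA type thus contains an agent whose wealth utility loads on a competitor's idiosyncratic noise.

In asymmetric games, specialized volatility can already restore existence. Take $n=2$, $\mu_i=\sigma_i=0$, $\delta^\phi_i=0$, $\alpha_i=3/4$, $\theta_i=1$ and $\rho_2\ge3\rho_1>0$. Then $m_1=(3\rho_1-\rho_2)/2\le0$, so no equilibrium of CRRA type has deterministic volatility. However $Am=(\rho_1,\rho_2)>0$, so a specialized equilibrium exists.

\subsection{The size of the gap}

Let Assumption \ref{ass:sym} hold with independent stocks, that is $\sigma=0$, and let $S=\mu/\nu$ be the Sharpe ratio. For $\alpha<1$, formulas \eqref{eq:rhoc} and \eqref{eq:rhostar} give
\[
\rho_*=\frac{S^2}{2}(1-\alpha)\Big(\frac1\alpha-\frac{\theta}{1+\beta}\Big),\qquad
\rho_c-\rho_*=\frac{S^2}{2}\,\theta(1-\alpha)(1+\beta)\Big(\frac1\alpha-\frac1{1+\beta}\Big)^2 .
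\]
The gap is proportional to the squared distance between the Merton portfolio $\mu/(\alpha\nu^2)$ and the minmax portfolio $\mu/((1+\beta)\nu^2)$. As $n\to\infty$ it tends to $S^2\theta(1-\alpha)^3/(2\alpha^2)$, so it does not vanish in large populations. The table shows one example for each risk aversion regime, with $\theta=1$.

\begin{center}
\begin{tabular}{ccccc}
\hline
$n$ & $\alpha$ & $\rho_*$ & $\rho_c$ & $(\rho_*,\rho_c]$ for $S=0.4$\\
\hline
$3$ & $1/2$ & $3S^2/10$ & $3S^2/4$ & $(4.8\%,\,12\%]$\\
$2$ & $2$ & $S^2/8$ & $S^2/4$ & $(2\%,\,4\%]$\\
\hline
\end{tabular}
\end{center}
For the discount rates in the last column, the infinite-horizon game has equilibria, but none in constant strategies.

\section*{Conclusion}

With constant coefficients and risk aversions above $1/n$, Theorem \ref{thm:main} determines exactly when log-normal power utilities from consumption can be prescribed in the $n$-player forward game. State-dependent volatility of the wealth utility can take over the role that the feedback in the consumption utility plays in \cite{BMZ}, which is to prevent consumption rates from exploding. Under Assumption \ref{ass:sym}, the same mechanism gives the exact existence threshold of the classical infinite-horizon game. We have not treated risk aversions $\alpha_i\le1/n$ or the mean-field game. For asymmetric classical games we have only a necessary condition, and for specialized equilibria our criterion is exact only in the cases stated in Section \ref{sec:spec}.

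\end{document}
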